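\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\Qad}{\mathcal Q_{\mathrm{ad}}}

\begin{document}
\title{\textbf{Algebraic DeepONet Rates for Logarithmically Stable Inverse Medium Scattering}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study DeepONets that recover a three-dimensional acoustic contrast from its far-field pattern at one frequency. The contrast lies in a ball of $H^s$, $s>3/2$, of arbitrary radius. With $m$ spectral inputs, $p$ trunk functions and a ReLU approximator with $N$ nonzero parameters, we obtain the root-mean-square error
\[
O\bigl(m^{-s/4}+p^{-s/3}+(N/\log^3N)^{-s/5}\bigr),
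\]
uniformly over all priors. For the same architecture, the bound of Wu, Li and Lin decays only logarithmically in $N$. Our approximator transports the scattering matrix along a binary tree of exponential weights and lowers its working precision as the tree branches. We also treat noisy data. The terms in $m$, $p$ and the noise level are sharp for this architecture, and the exponent of $N$ cannot exceed $s/3$.
\end{abstract}

\section{Introduction}

A deep operator network (DeepONet) represents a map between function spaces by finitely many measurements, a neural network, and a linear expansion of the output \cite{CC95,LJP21}. Lanthaler, Mishra and Karniadakis \cite{LMK22} analyzed the errors of these three components. For general classes of operators, the number of parameters must grow exponentially in a power of the inverse accuracy \cite{LS23}. Algebraic rates therefore have to come from the structure of the particular operator. A recent example is the forward Dirichlet-to-Neumann map \cite{KAFW26}.

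Less is known for inverse maps. Lerma Pineda and Petersen \cite{LP22} obtained rates on finite-dimensional sets where the inverse is Lipschitz continuous. Schotland, Titi and Wang \cite{STW26} built neural operators from the inverse Born series, which requires a smallness condition. The closest work is that of Wu, Li and Lin \cite{WLL26}, who treat a full Sobolev ball of contrasts. Their main result for inverse scattering \cite[Theorem~4.5]{WLL26} is
\begin{equation}\label{eq:old}
\mathscr E\le C\left[\frac1{c_1m}\log\frac{N}{c_0(p+1)}\right]^{-\hat s}+Cm^{-\hat s/4}+Cp^{-s/3},
\qquad 0<\hat s<\frac{s}{s+3},
\end{equation}
for $N>c_0(p+1)e^{c_1m}$, where $c_0,c_1$ may depend on $m$ and $p$. They leave joint complexity estimates for the three components to future work.

The exponent $\hat s$ comes from the stability theorem of H\"ahner and Hohage \cite{HH01}, which Isaev and Novikov \cite{IN13} improved for smooth media. For real potentials, integer $s$ and near-field data, Wang and Liao \cite{WL26} recently obtained the optimal logarithmic exponent $s$, and the rate $m^{-s/4}$ for $m$ point measurements. Their estimator minimizes a residual over the whole Sobolev ball, so it gives no bound on a network size. Better stability estimates alone cannot remove the logarithm in \eqref{eq:old}: its proof partitions the data space into cubes, and the modulus of continuity is truly logarithmic \cite{Man01,WL26}.

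\subsection{Main contributions}

We keep the encoder, the reconstructor and the definition of network size used in \cite{WLL26}. Theorem~\ref{thm:main} replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
\mathscr E\le C\left[\left(\frac{\log^3N}{N}\right)^{s/5}+m^{-s/4}+p^{-s/3}\right],
\end{equation}
with no relation imposed between $m,p,N$ and with $C$ independent of them and of the prior. Accuracy $\varepsilon$ is thus reached with
\[
m\asymp\varepsilon^{-4/s},\qquad p\asymp\varepsilon^{-3/s},\qquad N\asymp\varepsilon^{-5/s}\log^3(1/\varepsilon).
\]
The whole nonlinear approximator is then much smaller than one dense $p\times m$ layer. The theorem also covers noisy data, and Theorem~\ref{thm:uniform} gives a worst-case version with exponent $s/8$. Theorem~\ref{thm:lower} shows that the terms in $m$, $p$ and the noise level are sharp. We do not determine the best exponent of $N$, which lies in $[s/5,s/3]$.

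The new part of \eqref{eq:new} is the network-size term. Resolving frequencies up to $\tau$ by the method of Nachman and Novikov \cite{Nac88,Nov88} leads to linear systems of order $\tau^2$ with condition numbers up to $e^{C\tau}$. We show that $O(\tau)$ such systems suffice. We then solve all of them, up to a logarithm, at the cost of one, by passing between neighboring exponential weights at decreasing precision.

The remaining tools have earlier sources. We use H\"ahner's periodic fundamental solution \cite{Hah96}. The nonlinear remainder is removed by a contraction argument, an idea of Alberti and Santacesaria \cite{AS19}, with a summation inequality as in \cite[Lemma~3.3]{WL26}. The auxiliary results of Section~\ref{sec:relu} combine bit extraction \cite{BMM98}, the packing of vectors into long integers (Kronecker substitution, see \cite{Pan84}), and Strassen's block inversion with the error analysis of \cite{DDH07}. We claim no novelty for these tools, but prove the versions we need.

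\subsection{Mathematical setting and DeepONet architecture}

Fix $k>0$, $s>3/2$ and $C_q>0$. Constants depend only on these three numbers. Let $B_r\subset\RR^3$ be the ball of radius $r$ about the origin, and set
\[
\Qad:=\{q\in H^s(\RR^3):\ \operatorname{supp}q\subset\overline{B_1},\ \|q\|_{H^s}\le C_q,\ \operatorname{Im}q\ge0\}.
\]
Write $V=k^2q$. Let $\Phi$ denote both $e^{ik|x|}/(4\pi|x|)$ and the convolution operator it defines on $L^2(B_1)$. The Lippmann--Schwinger operator $I-\Phi V$ is invertible for $q\in\Qad$, by the Fredholm alternative, Rellich's lemma and unique continuation \cite[Chapter~8]{CK19}. Since $\Qad$ is compact in $C(\overline{B_1})$, the operators $T:=V(I-\Phi V)^{-1}$ are uniformly bounded. The far-field pattern for $\Delta u+k^2(1+q)u=0$ is
\begin{equation}\label{eq:far}
u_q^\infty(\hat x,\omega)=\frac1{4\pi}\int_{B_1}e^{-ik\hat x\cdot y}\,\bigl(Te^{ik\omega\cdot(\cdot)}\bigr)(y)\,dy,
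\qquad u_q^\infty\in X:=L^2(\mathbb S^2\times\mathbb S^2).
\end{equation}

A DeepONet is a composition $\mathscr N=\mathcal R\circ\mathcal A\circ\mathcal E_L$ of the following maps.
\begin{itemize}
\item Let $Y_a$ be real orthonormal spherical harmonics, of degrees $l_a$. For $L\ge1$, the \emph{encoder} $\mathcal E_L:X\to\RR^m$ lists the real and imaginary parts of $f_{ab}=(f,Y_a\otimes Y_b)_X$ for $l_a,l_b\le L$. Thus $m=2(L+1)^4$.
\item The \emph{approximator} $\mathcal A:\RR^m\to\RR^p$ is a feedforward network with activation $\sigma(t)=\max\{t,0\}$ and no skip connections. Its size is the number of nonzero weights and biases. As in \cite{WLL26}, their magnitudes are unrestricted.
\item Let $\phi_1,\phi_2,\dots$ be real orthonormal polynomials on $B_1$, ordered by degree, and let $p/2\asymp d^3$ be the number of those with degree at most $d$, where $d\ge1$. The \emph{reconstructor} is $\mathcal R(y,y')=\sum_{j\le p/2}(y_j+iy_j')\phi_j$.
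\end{itemize}

For $0\le\delta\le e^{-e}$, let $\mathcal M_\delta$ be the set of Borel probability measures $\mu$ on $\Qad\times X\subset L^2(B_1)\times X$ under which $\|f-u_q^\infty\|_X\le\delta$ almost surely. Define
\[
\mathscr E:=\left(\int\|q-\mathscr N(f)\|_{L^2(B_1)}^2\,d\mu(q,f)\right)^{1/2},
\qquad
\varrho(\delta):=\left(\frac{\log\log(1/\delta)}{\log(1/\delta)}\right)^s,\quad \varrho(0):=0.
\]
For $\delta=0$, $\mathscr E$ is the error in \eqref{eq:old}, and every prior considered there is allowed.

Section~\ref{sec:relu} converts finite-precision computations into ReLU networks. Section~\ref{sec:scat} constructs such a computation for the scattering problem. Section~\ref{sec:error} proves the error bounds, and Section~\ref{sec:concl} discusses what remains open.

\section{Abstract ReLU framework}\label{sec:relu}

\subsection{Emulation of finite-precision programs}

An \emph{array of precision $b$} is a vector with entries in $2^{-b}\ZZ\cap[-2^b,2^b]$. An \emph{instruction} reads one or two arrays and forms
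\begin{center}
(a) a fixed affine function of them,\quad (b) their entrywise product,\quad or (c) their matrix product.
\end{center}
It has precision $b\ge2$ if its operands have precision at most $b$, each array involved has at most $2^b$ entries, and the coefficients in (a) are bounded by $2^b$. The result is stored at a prescribed precision $b'\le b$, with an error of at most $2^{1-b'}$ per entry. We always take $b'$ so large that the exact entries are bounded by $2^{b'-1}$. The \emph{work} of the instruction is $b$ times the number of entries in its operands and result.

A \emph{program} is a fixed finite sequence of instructions, and its work is the sum of theirs. It has \emph{memory} $r$ if at most $r$ arrays are kept at any time, each with at most $2^r$ entries. Our error bounds for programs hold for all permitted rounding errors. Complex arrays are split into real and imaginary parts, which changes only constants.

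The following lemma shows that work controls network size.

\begin{lemma}[ReLU emulation]\label{lem:emul}
A program with work $\mathcal W$ and memory $r$ can be executed, on input arrays of the prescribed precision, by a ReLU network of size $O(r\mathcal W)$.
\end{lemma}

\begin{proof}
The identity $t=\sigma(t)-\sigma(-t)$ carries a number through a layer with $O(1)$ weights. It also lets us compose networks with total size proportional to the sum of their sizes.

The leading bit of an integer $0\le y<2^\ell$ equals
\begin{equation}\label{eq:bit}
\sigma(y-2^{\ell-1}+1)-\sigma(y-2^{\ell-1}).
\end{equation}
Removing one bit at a time, a network of bounded width and depth $O(\ell)$ computes the quotient and remainder of $y$ on division by a given power of two.

We encode integers $y_0,\dots,y_{a-1}$ with $|y_j|<2^{\ell-1}$ by the \emph{word} $\sum_j(y_j+2^{\ell-1})2^{j\ell}$. Packing is affine and has size $O(a)$. To unpack, enlarge $a$ to a power of two, split the word into halves, split both halves in parallel, and so on. Round $j$ has size $O(a\ell)$ and depth $O(2^{-j}a\ell)$. Hence unpacking has size $O(a\ell\log(2a))$ and depth $O(a\ell)$.

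If $e\in\{0,1\}$ and $|y|\le\Omega$, then $ey=\sigma(y+\Omega-2\Omega(1-e))-\Omega e$. Extracting the bits of one factor, after a shift that makes it nonnegative, we can therefore multiply an integer of $O(b)$ bits by $y$ with size and depth $O(b)$. This cost does not depend on $\Omega$.

We store each array, scaled to integers, as one word. To execute an instruction of precision $b$, we unpack its operands in parallel, delaying the shorter computation while it is still a single word. We scale the entries to integers $x_j,y_j$ of modulus at most $2^{2b}$. Then we form the word of the scaled result, with a suitable $\ell=O(b)$, as follows.
\begin{enumerate}
\item[(a)] Round the coefficients to multiples of $2^{-4b}$, which changes each result by at most $2^{-b}$. The scaled results are integers $c_i+\sum_jc_{ij}x_j$, where $j$ runs over all operand entries. Their word is a constant plus $\sum_j\bigl(\sum_ic_{ij}2^{i\ell}\bigr)x_j$, which needs one weight per operand entry.
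\item[(b)] Compute the products $x_jy_j$ in parallel and pack them.
\item[(c)] Let the second factor have $n'$ columns. Form $Y_j=\sum_ly_{jl}2^{l\ell}$ and compute all products $x_{ij}Y_j$ in parallel, each with size $O(b)$. The word of the matrix product is a constant plus $\sum_{i,j}2^{in'\ell}x_{ij}Y_j$.
\end{enumerate}
Finally we unpack the result, round its entries and pack it again. An instruction of work $w$ thus takes size $O(rw)$ and depth $O(w)$. Carrying the at most $r$ stored words through these layers costs another $O(rw)$. Summation over the instructions proves the lemma.
\end{proof}

\subsection{Matrix inversion}

We will need to invert badly conditioned matrices. Matrix norms are operator norms.

\begin{lemma}[Work of an inversion]\label{lem:inv}
Let $\beta\ge\log_2(2n)$ be an integer. There is a program that computes $M^{-1}$ within $2^{-\beta}$ for every $M\in\mathbb C^{n\times n}$ of precision $\beta$ with $\|M\|,\|M^{-1}\|\le2^\beta$. It has $O(n\beta)$ instructions of precision $O(\beta\log(2n))$, memory $O(\log(2n))$, and work $O(n(n+\beta)\beta\log(2n))$.
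\end{lemma}

\begin{proof}
We use one precision $b$ throughout and store Hermitian matrices by their upper triangles. Since $M^{-1}=(M^*M)^{-1}M^*$, we invert the computed value of $M^*M$, padded by an identity block to order $2^{j_0}$, $j_0=\lceil\log_2n\rceil$. Put $\Theta=2^{2\beta+j_0+1}$ and $I_j=[2^j/\Theta,\Theta/2^j]$. The spectrum of this matrix lies in $I_{j_0}$. Let $\epsilon_j$ bound the error of the procedure below on Hermitian matrices $S$ of order $2^j$ with spectrum in $I_j$. The letter $c$ denotes absolute constants.

For $j=0$, start from $x=1/\Theta$ and repeat $x\mapsto x(2-Sx)$. The residual $1-Sx$ starts in $[0,1-\Theta^{-2}]$ and is squared at each step. After $t=\lceil\log_2(b\Theta^2)\rceil$ steps it is at most $e^{-b}$. Rounding changes it by at most $3^t\Theta^c2^{-b}$. Hence $\epsilon_0\le b^2\Theta^c2^{-b}$.

For $j\ge1$, split $S$ into four equal blocks and use
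\[
S=\begin{pmatrix}S_1&S_2\\S_2^*&S_3\end{pmatrix},\qquad
S^{-1}=\begin{pmatrix}S_1^{-1}+QS_4^{-1}Q^*&-QS_4^{-1}\\-S_4^{-1}Q^*&S_4^{-1}\end{pmatrix},
\]
where $Q=S_1^{-1}S_2$ and $S_4=S_3-S_2^*Q$. Both $S_1$ and $S_4$ have spectrum in $I_j$, since $S_1$ and $S_4^{-1}$ are principal blocks of $S$ and $S^{-1}$. The computed $S_4$ has error at most $\Theta^c(\epsilon_{j-1}+2^{-b})$. If this is at most $1/\Theta$, its spectrum lies in $I_{j-1}$, so the second recursive call is legitimate and $\epsilon_j\le\Theta^c(\epsilon_{j-1}+2^{-b})$.

Thus $\epsilon_j\le b^2\Theta^{c(j+1)}2^{-b}$. As $\log\Theta=O(\beta)$, the choice $b=\lceil C\beta\log(2n)\rceil$ with $C$ large ensures all the smallness conditions and the required accuracy. A call of order $2^j>1$ makes two recursive calls and uses $O(1)$ further arrays and instructions, of work $O(4^jb)$. Each of the $O(n)$ scalar calls uses $O(\beta)$ instructions. The total work is $O(n^2b+n\beta b)$.
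\end{proof}

\section{Application to the inverse scattering problem}\label{sec:scat}

Throughout this section $\tau\ge\tau_0$ is a power of two, where $\tau_0$ is a large constant, and $n=(13\tau+1)^2$. We construct a program of work $O(\tau^5\log^2\tau)$ that recovers $q$ within $O(\tau^{-s})$.

\subsection{Encoding of measurement data}

The spherical Bessel functions satisfy $j_l(t)=t^l(1+O(1/l))/(2l+1)!!$ uniformly on bounded sets \cite[Section~2.4]{CK19}. Let $\gamma_l(r)$ be the $L^2(B_r)$ norm of $j_l(k|x|)Y_a(x/|x|)$, where $l_a=l$, and put $\gamma_l=\gamma_l(1)$. Then
\begin{equation}\label{eq:gamma}
ce^{-Cl\log(l+2)}\le\gamma_l\le Ce^{-cl\log(l+2)},\qquad \gamma_l\le C2^{-l}\gamma_l(2).
\end{equation}
Let $J:\mathbb C^n\to L^2(B_1)$ be the isometry whose columns are these functions, normalized, for $l_a\le13\tau$. A solution of $(\Delta+k^2)w=0$ in $B_2$ has an expansion in the functions $j_{l_a}Y_a$ that is orthogonal on both balls. Therefore
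\begin{equation}\label{eq:tail}
\|(I-JJ^*)w\|_{L^2(B_1)}\le C2^{-13\tau}\|w\|_{L^2(B_2)}\le Ce^{-9\tau}\|w\|_{L^2(B_2)}.
\end{equation}
Put $A_0:=J^*TJ$. The Funk--Hecke formula $\int_{\mathbb S^2}e^{ik\omega\cdot x}Y_a(\omega)\,d\omega=4\pi i^{l_a}j_{l_a}(k|x|)Y_a(x/|x|)$ and \eqref{eq:far} give
\begin{equation}\label{eq:A0}
(u_q^\infty)_{ab}=4\pi i^{l_b-l_a}\gamma_{l_a}\gamma_{l_b}(A_0)_{ab}.
\end{equation}
So if $L\ge13\tau$, the encoder supplies $A_0$ up to an entrywise scaling.

Let $E_\eta$ be multiplication by $e^{\eta\cdot x}$. We first modify $\Phi$ on the range of $J$ so that it becomes small in an exponentially weighted norm.

\begin{lemma}[Weighted fundamental solutions]\label{lem:green}
For each $\eta\in\RR^3$ with $|\eta|=\tau$ there are a compactly supported distribution $g_\eta$ and a matrix $D_\eta\in\mathbb C^{n\times n}$ such that $\|\widehat g_\eta\|_{L^\infty}\le C/\tau$ and $K_\eta:=\Phi+JD_\eta J^*$ satisfies
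\begin{equation}\label{eq:K}
\|E_{-\eta}K_\eta E_\eta f-g_\eta*f\|_{L^2(B_1)}\le Ce^{-\tau}\|f\|_{L^2(B_1)},\qquad f\in L^2(B_1).
\end{equation}
\end{lemma}

\begin{proof}
Choose a rotation $O$ with $Oe_1=\eta/\tau$, and fix $\psi\in C_c^\infty(B_6)$ equal to $1$ on $B_5$. Following \cite{Hah96}, set
\[
g_\eta(x)=\frac{\psi(x)}{(2\pi)^3}\sum_{\alpha\in O(\ZZ^3+e_1/2)}\frac{e^{i\alpha\cdot x}}{|\alpha|^2-2i\eta\cdot\alpha-\tau^2-k^2}.
\]
The denominators have modulus at least $\tau$, and $\sum_\alpha|\widehat\psi(\zeta-\alpha)|\le C$ for all $\zeta$. This bounds $\widehat g_\eta$.

By Poisson summation, $-(\Delta+k^2)(e^{\eta\cdot x}g_\eta)$ is the Dirac mass in $B_5$. Hence $w=e^{\eta\cdot x}g_\eta-\Phi$ solves the Helmholtz equation there. Since $\|g_\eta\|_{H^{-2}}\le C$, interior regularity gives $\sup_{B_4}|w|\le C\|w\|_{H^{-2}(B_5)}\le Ce^{6\tau}$. Let $W$ be the operator on $L^2(B_1)$ with kernel $w(x-y)$, and put $D_\eta=J^*WJ$. The kernel solves the Helmholtz equation in each variable on $B_2\times B_2$. Applying \eqref{eq:tail} in each variable gives $\|W-JD_\eta J^*\|\le Ce^{-3\tau}$. Finally, $E_{-\eta}(\Phi+W)E_\eta$ is convolution with $g_\eta$, and conjugation by $E_\eta$ enlarges norms by at most $e^{2\tau}$.
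\end{proof}

We also allow $\eta=0$, with $D_0=0$ and $K_0=\Phi$. For $|\eta|\in\{0,\tau\}$ put $T_\eta=V(I-K_\eta V)^{-1}$, so that $T_0=T$. By Lemma~\ref{lem:green} and a Neumann series, $T_\eta$ exists and
\begin{equation}\label{eq:bounded}
\|E_{-\eta}K_\eta E_\eta\|+\|E_{-\eta}T_\eta E_\eta\|\le C.
\end{equation}
Let $H_\eta=(J^*E_{2\eta}J)^{1/2}$. Then $U_\eta=E_\eta JH_\eta^{-1}$ is an isometry. Define the \emph{weighted scattering matrix}
\begin{equation}\label{eq:A}
A_\eta:=U_\eta^*(E_{-\eta}T_\eta E_\eta)U_{-\eta}=H_\eta^{-1}J^*T_\eta JH_{-\eta}^{-1}.
\end{equation}
It is uniformly bounded, and for $\eta=0$ it is the measured matrix $A_0$. The next lemma is the key to the size bound. The conditioning of a change of weight depends only on the distance between the two weights.

\begin{lemma}[Change of weight]\label{lem:step}
Let $|\eta|,|\eta'|\in\{0,\tau\}$. There are matrices $P,Q,Z$, independent of $q$, such that
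\begin{equation}\label{eq:step}
A_{\eta'}=PA_\eta(I-ZA_\eta)^{-1}Q .
\end{equation}
The matrices $P,Q,Z,A_\eta$ and $(I-ZA_\eta)^{-1}$ have norm at most $e^{C(1+|\eta-\eta'|)}$.
\end{lemma}

\begin{proof}
Put $t=|\eta-\eta'|$ and
\[
P=H_{\eta'}^{-1}H_\eta,\qquad Q=H_{-\eta}H_{-\eta'}^{-1},\qquad Z=H_{-\eta}(D_{\eta'}-D_\eta)H_\eta .
\]
Since $|H_\eta y|=\|E_\eta Jy\|$ and $H_\eta$ is Hermitian, $P^{\pm1}$ and $Q^{\pm1}$ have norm at most $e^t$. Moreover $U_{-\eta}ZU_\eta^*=E_{-\eta}(K_{\eta'}-K_\eta)E_\eta$, so $\|Z\|\le Ce^{2t}$ by \eqref{eq:bounded}.

Let $\widetilde A=P^{-1}A_{\eta'}Q^{-1}=H_\eta^{-1}J^*T_{\eta'}JH_{-\eta}^{-1}$, which has norm at most $Ce^{2t}$. The resolvent identity $T_{\eta'}-T_\eta=T_{\eta'}(K_{\eta'}-K_\eta)T_\eta$ gives $\widetilde A-A_\eta=\widetilde AZA_\eta$. Consequently
\[
(I+Z\widetilde A)(I-ZA_\eta)=I,\qquad \widetilde A(I-ZA_\eta)=A_\eta .
\]
These identities give \eqref{eq:step} and $\|(I-ZA_\eta)^{-1}\|\le Ce^{4t}$.
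\end{proof}

\subsection{Approximation of a nonlinear Fourier transform}

We regard $V$ as a function on $\TT=(\RR/2\pi\ZZ)^3$. We use normalized measure on $\TT$, the bilinear pairing $\langle f,g\rangle=\int_\TT fg$, and the norms $\|f\|_t^2=\sum_{\alpha\in\ZZ^3}(1+|\alpha|^2)^t|\widehat f(\alpha)|^2$. Write $e_\xi=e^{i\xi\cdot x}$, and let $\Pi_r$ project onto frequencies $|\alpha|\le r$. Fix $M$ with $\|V\|_s\le M$ on $\Qad$, and set
\[
\mathcal B=\{v:\|v\|_s\le(1+2^{s+2})M\},\qquad \Lambda=\{\kappa\in\ZZ^3:|\kappa|\le\tau\}.
\]

Let $\vartheta\in(0,1)$ be a constant, to be fixed in Lemma~\ref{lem:contr}. Let $h$ be the least integer with $2^h\ge2\pi\tau/\vartheta$. The vectors
\[
\eta_{i,j}=\tau\bigl(\cos(\pi j2^{-i}),\sin(\pi j2^{-i}),0\bigr),\qquad 0\le i\le h,\quad 0\le j<2^i,
\]
label a binary tree in which $\eta_{i,j}$ has parent $\eta_{i-1,\lfloor j/2\rfloor}$. We add $\eta_{-1,0}=0$ as the parent of $\eta_{0,0}$. A node of level $i$ is within $\pi\tau2^{-i}$ of its parent. For each leaf $\eta$, choose a $\vartheta/2$-net of $O(\tau)$ points in the circle
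\[
\Sigma_\eta=\{\xi\in\RR^3:\ \xi\cdot\eta=0,\ |\xi|^2=\tau^2+k^2\}.
\]
Each $\kappa\in\Lambda$ is within $\pi\tau2^{-h}\le\vartheta/2$ of the plane $\eta^\perp$ for some leaf $\eta$. Its projection onto that plane is a difference of two points of $\Sigma_\eta$. We can therefore assign to $\kappa$ a leaf $\eta$, a net point $\xi$, and a point $\xi'\in\Sigma_\eta$ with
\[
|\xi'-\xi-\kappa|\le\vartheta .
\]
Only $O(\tau)$ leaves and $O(\tau^2)$ pairs $(\eta,\xi)$ occur.

Fix $\chi\in C_c^\infty(B_2)$ equal to $1$ on $B_1$. For the triple assigned to $\kappa$, define
\[
\Gamma f=\chi\cdot\bigl((e_{-\xi}g_\eta)*(\chi f)\bigr),\qquad
\Gamma'=e_\kappa\Gamma^{\mathsf T}e_{-\kappa},\qquad
\chi_\kappa=\chi e_{\kappa+\xi-\xi'} .
\]
Here the convolution is taken on $\RR^3$, functions supported in $B_2$ are then periodized, and $\Gamma^{\mathsf T}$ is the transpose for $\langle\cdot,\cdot\rangle$. Modulation and reflection preserve $\|\widehat g_\eta\|_{L^\infty}$. Thus $\Gamma$ and $\Gamma'$ have norm at most $C/\tau$ on the algebra $H^s(\TT)$. For $v\in\mathcal B$, the functions $u(v)=(I-\Gamma v)^{-1}1$ and $z(v)=(I-\Gamma'v)^{-1}\chi_\kappa$ therefore exist, and
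\begin{equation}\label{eq:uz}
\|u(v)-1\|_s\le C/\tau,\qquad \|z(v)-\chi\|_s\le C(\vartheta+1/\tau),
\end{equation}
with $C$ independent of $\vartheta$. By transposition,
\begin{equation}\label{eq:dual}
\langle f,e_{-\kappa}\chi_\kappa\rangle=\langle(I-v\Gamma)f,e_{-\kappa}z(v)\rangle .
\end{equation}
Define $F,R:\mathcal B\to\ell^2(\Lambda)$ by
\[
F_\kappa(v)=\langle v\,u(v),e_{-\kappa}\chi_\kappa\rangle,\qquad R_\kappa(v)=F_\kappa(v)-\widehat{\chi v}(\kappa).
\]
Since $\chi V=V$, we have $\widehat V=F(V)-R(V)$ on $\Lambda$. The remainder has a small Lipschitz constant.

\begin{lemma}[Contraction]\label{lem:contr}
If $\vartheta$ is small and $\tau_0$ is large, then
\[
\|R(v_1)-R(v_2)\|_{\ell^2}\le2^{-s-1}\|v_1-v_2\|_0,\qquad v_1,v_2\in\mathcal B.
\]
\end{lemma}

\begin{proof}
Put $w=v_1-v_2$. The equations for $u(v_1)$ and $u(v_2)$ give $(I-v_1\Gamma)(v_1u(v_1)-v_2u(v_2))=w\,u(v_2)$. By \eqref{eq:dual},
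\[
R_\kappa(v_1)-R_\kappa(v_2)=\widehat{w\rho_\kappa}(\kappa),\qquad \rho_\kappa=u(v_2)z(v_1)-\chi .
\]
By \eqref{eq:uz}, $\|\rho_\kappa\|_s\le C(\vartheta+1/\tau)$. The Cauchy--Schwarz inequality and $s>3/2$ yield
\[
\sum_{\kappa\in\Lambda}|\widehat{w\rho_\kappa}(\kappa)|^2
\le\sum_{\kappa\in\Lambda}\|\rho_\kappa\|_s^2\sum_{\alpha\in\ZZ^3}\frac{|\widehat w(\kappa-\alpha)|^2}{(1+|\alpha|^2)^s}
\le C(\vartheta+1/\tau)^2\|w\|_0^2 .\qedhere
\]
\end{proof}

From now on $\vartheta$ is fixed. We next compute $F(V)$ from the measurements, which is the only ill-conditioned step.

\begin{theorem}[Transport along the tree]\label{thm:tree}
There are a constant $C_1$ and a program with work $O(\tau^5\log^2\tau)$ and memory $O(\log\tau)$ with the following property. For every $q\in\Qad$, given a matrix of precision $O(\tau)$ within $e^{-C_1\tau}$ of $A_0$, it computes $F(V)$ within $\tau^{-s-1}$ in $\ell^2(\Lambda)$.
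\end{theorem}

\begin{proof}
For a large integer $c_*$, put
\[
\beta_i=c_*\bigl(\tau2^{-i}+h-i+\log_2\tau\bigr),\qquad -1\le i\le h .
\]
We compute each $A_{\eta_{i,j}}$ within $2^{-\beta_i}$ and store it at precision $O(\beta_i)$. Since $\beta_{-1}=O(\tau)$, the input provides level $-1$.

Let $\eta'$ have level $i$ and parent $\eta$, and let $A$ be the computed value of $A_\eta$. The norms in Lemma~\ref{lem:step} are at most $\Theta=2^{C(1+\tau2^{-i})}$. Because $\beta_{i-1}-\beta_i=c_*(1+\tau2^{-i})$, we can choose $c_*$ so that
\[
4\Theta^62^{-\beta_{i-1}}\le2^{-\beta_i-1}.
\]
Then $\|(I-ZA)^{-1}\|\le2\Theta$ by a Neumann series, and the resolvent identity gives
\[
\|PA(I-ZA)^{-1}Q-A_{\eta'}\|\le\Theta^2(2\Theta+2\Theta^4)2^{-\beta_{i-1}}\le2^{-\beta_i-1}.
\]
We evaluate $PA(I-ZA)^{-1}Q$ within a further $2^{-\beta_i-1}$ by Lemma~\ref{lem:inv}, with $\beta=O(\beta_{i-1})$, and $O(1)$ other instructions. As $\beta_{i-1}=O(n)$, the work is $O(n^2\beta_{i-1}\log\tau)$. Since $2^h=O(\tau)$,
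\[
\sum_{i=0}^h2^i\beta_{i-1}=c_*\sum_{i=0}^h\bigl(2\tau+2^i(h-i+1+\log_2\tau)\bigr)=O(\tau\log\tau).
\]
The whole tree thus takes work $O(\tau^5\log^2\tau)$. A depth-first traversal has memory $O(\log\tau)$.

It remains to read off $F(V)$ at the leaves. On $B_1$, the function $y=e_\xi u(V)$ solves $y=e_\xi+g_\eta*(Vy)$. Hence, by \eqref{eq:K},
\[
(2\pi)^3F_\kappa(V)=\int_{B_1}e_{-\xi'}Vy\,dx=(E_{-\eta}T_\eta E_\eta e_\xi,e_{\xi'})_{L^2(B_1)}+O(e^{-\tau}).
\]
The functions $E_\eta e_\xi$ and $E_{-\eta}e_{\xi'}$ solve the Helmholtz equation and are bounded by $e^{2\tau}$ on $B_2$. By \eqref{eq:tail}, $e_\xi$ and $e_{\xi'}$ lie within $Ce^{-6\tau}$ of the ranges of $U_{-\eta}$ and $U_\eta$, respectively. With \eqref{eq:bounded} and \eqref{eq:A} we obtain
\[
F_\kappa(V)=(2\pi)^{-3}(U_\eta^*e_{\xi'})^*A_\eta(U_{-\eta}^*e_\xi)+O(e^{-\tau}).
\]
The main term is a fixed linear functional of $A_\eta$ with bounded norm. At each leaf, one affine instruction of precision $O(\log\tau)$ enters these values into an array indexed by $\Lambda$. The total work for this is $O(\tau^5\log\tau)$. Since $2^{-\beta_h}\le\tau^{-c_*}$ and $|\Lambda|=O(\tau^3)$, the stated accuracy follows for large $c_*$ and $\tau_0$.
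\end{proof}

\subsection{Finite-dimensional reconstruction}

To solve $\widehat V=F(V)-R(V)$ by iteration, we must evaluate $R$ at trial potentials. Trigonometric polynomials are stored by their coefficients.

\begin{lemma}[Evaluation of the remainder]\label{lem:eval}
Let $v=\Pi_\tau v\in\mathcal B$ be given at precision $O(\log\tau)$. A program with work $O(\tau^5\log\tau)$ and memory $O(\log\tau)$ computes $R(v)$ within $C\tau^{-s-1/2}$ in $\ell^2(\Lambda)$.
\end{lemma}

\begin{proof}
The operator $\Gamma$ depends only on the pair $(\eta,\xi)$. For each pair, put $u^0=1$ and $u^{j+1}=1+\Pi_{2\tau}\Gamma(vu^j)$, and let $\nu=\lceil s\rceil+1$. The iterates are bounded in $H^s$, and $\|u^{\nu+1}-u^\nu\|_s\le C\tau^{-s-2}$. Write $z=z(v)$. By \eqref{eq:dual},
\begin{align*}
\langle vu^\nu,e_{-\kappa}\chi_\kappa\rangle-F_\kappa(v)
&=\langle u^\nu-1-\Gamma(vu^\nu),e_{-\kappa}vz\rangle\\
&=\langle u^\nu-u^{\nu+1},e_{-\kappa}vz\rangle
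-\langle(I-\Pi_{2\tau})\Gamma(vu^\nu),e_{-\kappa}(I-\Pi_\tau)(vz)\rangle .
\end{align*}
The last projection may be inserted because $|\kappa|\le\tau$. The two terms are $O(\tau^{-s-2})$ and $O(\tau^{-s-1}\tau^{-s})$. Summing squares over $\Lambda$ gives an error $O(\tau^{-s-1/2})$.

Each product $vu^j$ has frequencies of modulus at most $3\tau$. We compute it by evaluating both factors on a uniform grid of $(7\tau)^3$ points, multiplying entrywise, and returning to coefficients. All other operations, including the update of the output array, are affine. Thus each pair $(\eta,\xi)$ takes $O(1)$ instructions on arrays with $O(\tau^3)$ entries. All entries and coefficients are polynomially bounded in $\tau$, so precision $O(\log\tau)$ makes the total rounding error less than $\tau^{-s-1}$. There are $O(\tau^2)$ pairs.
\end{proof}

Lemma~\ref{lem:contr} gives contraction in $L^2$, but it applies only on a bounded set of $H^s$. We stay in that set by doubling the bandwidth at each step.

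\begin{theorem}[Reconstruction program]\label{thm:prog}
There is a program with work $O(\tau^5\log^2\tau)$ and memory $O(\log\tau)$ which, from the input in Theorem~\ref{thm:tree}, computes $v=\Pi_\tau v$ with $\|v-V\|_0\le4M\tau^{-s}$.
\end{theorem}

\begin{proof}
Identify $\ell^2(\Lambda)$ with the range of $\Pi_\tau$. Run the program of Theorem~\ref{thm:tree} once. Starting from $v_0=0$, compute
\[
v_{j+1}=\Pi_{2^{j+1}}\bigl(F(V)-R(v_j)+r_j\bigr),\qquad 0\le j<\log_2\tau,
\]
where $r_j$ collects all computational errors. We claim that $\|v_j-V\|_0\le4M2^{-js}$. This is true for $j=0$. If it is true for $j$, then
\[
\|v_j\|_s\le\|\Pi_{2^j}V\|_s+2^{(j+1)s}\|\Pi_{2^j}(v_j-V)\|_0\le(1+2^{s+2})M,
\]
so $v_j\in\mathcal B$. Theorem~\ref{thm:tree} and Lemma~\ref{lem:eval} then give $\|r_j\|_0\le C\tau^{-s-1/2}\le M\tau^{-s}$ for large $\tau_0$. By Lemma~\ref{lem:contr},
\[
\|v_{j+1}-V\|_0\le M2^{-(j+1)s}+2^{-s-1}\cdot4M2^{-js}+M\tau^{-s}\le4M2^{-(j+1)s}.
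\]
The last iterate has the required accuracy, and each of the $\log_2\tau$ steps has work $O(\tau^5\log\tau)$.
\end{proof}

\section{DeepONet error estimate}\label{sec:error}

We now combine the reconstruction program with the emulation lemma.

\begin{theorem}[DeepONet error bound for inverse acoustic scattering]\label{thm:main}
There is $C=C(k,s,C_q)$ with the following property. For all $L,d\ge1$, $N\ge2$, $0\le\delta\le e^{-e}$ and $\mu\in\mathcal M_\delta$, there is a ReLU approximator $\mathcal A:\RR^m\to\RR^p$ of size at most $N$ such that $\mathscr N=\mathcal R\circ\mathcal A\circ\mathcal E_L$ satisfies
\begin{equation}\label{eq:main}
\mathscr E\le C\left[\left(\frac{\log^3N}{N}\right)^{s/5}+m^{-s/4}+p^{-s/3}+\varrho(\delta)\right].
\end{equation}
\end{theorem}

\begin{proof}
For a large constant $C_0$, let $\tau\ge\tau_0$ be the largest power of two with
\begin{equation}\label{eq:tau}
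13\tau\le L,\qquad C_0\tau^5\log^3\tau\le N,\qquad \delta\le e^{-C_0\tau\log\tau}.
\end{equation}
If there is none, the bracket in \eqref{eq:main} is bounded below and the zero network suffices. Otherwise one of the conditions fails for $2\tau$, so $\tau^{-s}$ is at most a constant times the bracket. It is thus enough to prove $\mathscr E\le C(\tau^{-s}+p^{-s/3})$.

The first layer inverts the scaling \eqref{eq:A0}, using $O(n^2)$ weights. By \eqref{eq:gamma}, its output $y$ is almost surely within $\delta e^{C\tau\log\tau}\le\frac12e^{-C_1\tau}$ of $A_0$. In particular, the real coordinates $y_j$ are bounded by a constant.

We next round $y$ to a precision $b=O(\tau)$, at a further error of at most $\frac12e^{-C_1\tau}$. For all but countably many $t\in[0,1)$, the events $2^by_j+t\in\ZZ$ are $\mu$-null. Fix such a $t$. Choose $\lambda>0$ so small that, outside an event of probability $\tau^{-2s-3}$, every $2^by_j+t$ has distance at least $\lambda$ from $\ZZ$. For $x\in[0,2^\ell)$ at such a distance from $\ZZ$, the leading bit is
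\[
\lambda^{-1}\bigl(\sigma(x-2^{\ell-1}+\lambda)-\sigma(x-2^{\ell-1})\bigr).
\]
After an integer shift, we use this formula in place of \eqref{eq:bit}. Outside the exceptional event it yields all the numbers $2^{-b}\lfloor2^by_j+t\rfloor$, with total size $O(n^2b)=O(\tau^5)$, independently of $\lambda$.

We apply the program of Theorem~\ref{thm:prog} to the rounded matrix. One more affine instruction computes the $O(\tau^3)$ coefficients $(k^{-2}v,\phi_j)_{L^2(B_1)}$ with $\deg\phi_j\le d':=\min\{d,\tau\}$, within $\tau^{-s}$ in $\ell^2$. By Lemma~\ref{lem:emul}, these steps take size $O(\tau^5\log^3\tau)$. Finally we clip the real and imaginary parts to $[-C_q,C_q]$ and set the other outputs to zero. The total size is at most $N$ if $C_0$ is large.

Clipping does not increase the distance to the coefficients of $q$. By Jackson's inequality \cite[Lemma~4.2]{WLL26}, the $L^2(B_1)$ distance from $q$ to the polynomials of degree at most $d'$ is at most $C(d')^{-s}\|q\|_{H^s}$. Outside the exceptional event, we therefore have
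\[
\|q-\mathscr N(f)\|_{L^2(B_1)}\le C\tau^{-s}+C(d')^{-s}\le C(\tau^{-s}+p^{-s/3}).
\]
On the exceptional event, clipping bounds the error by $C\tau^{3/2}$. Its contribution to $\mathscr E^2$ is at most $C\tau^{-2s}$.
\end{proof}

The measure $\mu$ entered only through the two rounding parameters $t$ and $\lambda$. A larger network, which uses neither rounding nor packed words, is accurate for all admissible data.

\begin{theorem}[Worst-case comparison estimate]\label{thm:uniform}
For $L,d,N,\delta$ as in Theorem~\ref{thm:main}, there is an approximator of size at most $N$ such that
\[
\|q-\mathscr N(f)\|_{L^2(B_1)}\le C\left[\left(\frac{\log^2N}{N}\right)^{s/8}+m^{-s/4}+p^{-s/3}+\varrho(\delta)\right]
\]
for all $q\in\Qad$ and all $f$ with $\|f-u_q^\infty\|_X\le\delta$.
\end{theorem}

\begin{proof}
The error bounds for our programs use only the tolerance of each instruction, and never that stored numbers lie on a grid. We may thus run the same program on the unrounded input $y$, holding every entry separately. Affine instructions are executed exactly. In an instruction of precision $b$, each scalar product is approximated within $2^{-3b}$ on $[-2^b,2^b]^2$ with size and depth $O(b)$ \cite[Proposition~3]{Yar17}.

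A tree node of level $i$ then costs $O(n^3\beta_{i-1}\log\tau)$, so the tree costs $O(\tau^7\log^2\tau)$. Reading off $F(V)$ costs $O(n^2|\Lambda|)=O(\tau^7)$. The remaining $O(\tau^2\log\tau)$ instructions cost $O(\tau^6)$ each. The depth is at most a constant times the sum of all precisions. By Lemma~\ref{lem:inv}, this sum is
\[
O\Bigl(n\log\tau\sum_{i=0}^h2^i\beta_{i-1}^2+\tau^2\log^2\tau\Bigr)=O(\tau^4\log\tau).
\]
At most $O(\tau^4\log\tau)$ stored entries are carried through each layer. The total size is therefore $O(\tau^8\log^2\tau)$. We conclude as before, with this quantity in \eqref{eq:tau}.
\end{proof}

We finish with lower bounds. The oscillating pair below is the one used in \cite[Section~4]{WL26}, which goes back to Mandache \cite{Man01}.

\begin{theorem}[Lower bounds]\label{thm:lower}
For $L,d,N,\delta$ as in Theorem~\ref{thm:main}, there is $\mu\in\mathcal M_\delta$ such that every DeepONet with encoder $\mathcal E_L$, an approximator of size at most $N$, and any affine reconstructor on $\RR^p$ satisfies
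\[
\mathscr E\ge c\bigl[N^{-s/3}+m^{-s/4}+p^{-s/3}+\varrho(\delta)\bigr].
\]
\end{theorem}

\begin{proof}
It suffices to find a measure for each term separately.

Put $r=\min\{p,N\}$. Each nonconstant output needs a nonzero weight, so the range of $\mathscr N$ lies in a real linear space of dimension at most $r+1$. By scaling a real bump function, we find $2r+2$ elements of $\Qad$ with disjoint supports and common $L^2$ norm $a\ge cr^{-s/3}$. They are orthogonal, so their mean squared distance from any such space is at least $a^2/2$. The uniform measure on them, with exact data, gives the terms in $p$ and $N$.

Next fix a nonzero real $\psi\in C_c^\infty(B_1)$ that is invariant under rotations about the $x_3$-axis and vanishes near that axis. Let $\varphi$ be the azimuthal angle. For $\ell\in\mathbb N$ put $q_\pm=\pm c\,\ell^{-s}\psi\cos(\ell\varphi)$. For small $c$, both belong to $\Qad$, and $\|q_+-q_-\|_{L^2}\asymp\ell^{-s}$. Rotation by $\pi/\ell$ exchanges them. Hence $g=u_{q_+}^\infty-u_{q_-}^\infty$ changes sign when both its arguments are so rotated. Its components thus have total azimuthal order equal to an odd multiple of $\ell$, and $g_{ab}=0$ whenever $l_a+l_b<\ell$.

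For $\ell=2L+1$ we get $\mathcal E_Lg=0$. Equal masses at $(q_\pm,u^\infty_{q_\pm})$ then force $\mathscr E\ge cm^{-s/4}$. For general $\ell$, formula \eqref{eq:A0}, valid in all degrees, and \eqref{eq:gamma} give $\|g\|_X\le Ce^{-c\ell\log\ell}$. If $\delta>0$, this is at most $\delta$ for $\ell=\lceil C\log(1/\delta)/\log\log(1/\delta)\rceil$. Equal masses at $(q_\pm,u^\infty_{q_+})$ then force $\mathscr E\ge c\varrho(\delta)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For three-dimensional inverse medium scattering, logarithmic stability governs the sensitivity to noise but does not force exponentially large DeepONets. An approximator of size $O(m^{5/4}\log^3m)$ attains, for every prior, the rate $m^{-s/4}$, which is the best rate that the spectral encoder can guarantee.

These are existence results. The networks of Theorem~\ref{thm:main} have very large weights and are evaluated in exact arithmetic, and we make no claim about training. It remains open whether the exponent $s/5$ is optimal, and whether it can be reached in the worst case or with bounded weights.

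\end{document}
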